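# Minimax Tracking of Drifting MDPs and the Price of Being Model-Free

Claude

*Autonomous unpublished manuscript*

## Abstract

When a discounted Markov decision process (MDP) drifts, its optimal solution must be tracked from samples that are already out of date. We determine, up to logarithms, how accurately this can be done from one sample per state–action pair per round. Let $H$ be the effective horizon, and let the $k$-th time differences of rewards and transitions be bounded by $\lambda_r$ and $\lambda_P$. With noisy rewards, the steady-state minimax error is
$$H\lambda_r^{1/(2k+1)}+H(H^{k+1}\lambda_P)^{1/(2k+1)}+H^{7/4}\lambda_P^{1/(2k)},$$
capped at $H$. This rate holds both for $Q^\star$ in sup norm and for the suboptimality of the output policy. On large state spaces, learners with polylogarithmic memory per pair pay exactly one more term, $H^{3/2}\lambda_r^{1/(2k)}$. Thus being model-free costs nothing under changing dynamics, but has a provable price under changing rewards. Neither rate depends on action gaps or on how often the optimal policy switches. Our algorithms need no knowledge of $\lambda_r$ or $\lambda_P$, and only an upper bound on $k$.

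## 1 Introduction

The statistical cost of solving a fixed discounted MDP is well understood. With $t$ samples per state–action pair and $H=1/(1-\gamma)$, the best possible error is $\widetilde\Theta(H^{3/2}/\sqrt t)$ (Azar et al., 2013; Li et al., 2020). For large $t$, this error is attainable without storing a model (Sidford et al., 2018; Wainwright, 2019). Once the MDP drifts, old samples become biased and the learner has to follow a moving Bellman fixed point.

Zhang, Imani and Lan (2026) describe such drift as a path of MDPs with three features: its length, its curvature, and the kinks at which the optimal action switches. They bound the displacement of $Q^\star$ by a sum of three corresponding terms. They then derive a tracking bound for solvers that satisfy an assumed contraction. In that bound, curvature and kinks can only add to the length term, and there is no lower bound. This leaves open the question behind their work: *what is the best achievable tracking error, which features of the path determine it, and can a model-free learner attain it?*

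We answer this question for finite MDPs under synchronous sampling. Suppose the $k$-th differences of rewards and transitions are bounded by $\lambda_r$ and $\lambda_P$. The case $k=1$ bounds the speed of the path, and $k=2$ bounds its curvature. Put $\nu=1$ if rewards are noisy and $\nu=0$ if they are observed exactly. Define
$$\mathcal E_t=H\min\Big\{1,\ \sqrt{H/t}+\nu\lambda_r^{\frac1{2k+1}}+(H^{k+1}\lambda_P)^{\frac1{2k+1}}+H^{\frac34}\lambda_P^{\frac1{2k}}\Big\},\qquad 
\mathcal F=H\min\Big\{1,\ H^{\frac12}\lambda_r^{\frac1{2k}}\Big\}.\tag{1}$$
The minimax error in round $t$ is $\widetilde\Theta(\mathcal E_t)$. For model-free learners on large state spaces it is $\widetilde\Theta(\mathcal E_t+\mathcal F)$.

The main difficulty is that $Q^\star_t$ does not inherit the smoothness of the model, because it can have a corner at every action switch. Extrapolating past value estimates therefore does not exploit that smoothness. We instead freeze the value estimate at dyadically spaced past rounds and extrapolate the expectations of the frozen differences. These expectations are as smooth as the model. The values themselves are counters that move by one step per round. This speed limit, combined with a one-sided confidence bound, forces every frozen difference to have small total variance. That gives the sharp power of $H$.

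The paper makes four contributions.

- **Sharp tracking rates.** We prove matching upper and lower bounds for values and policies, at every order $k$ and every accuracy (Theorems 6.3 and 7.1). For $k\ge3$, the usual bias–variance calculation misses the term $H^{7/4}\lambda_P^{1/(2k)}$.
- **The price of being model-free.** We show that the extra term $\mathcal F$ is necessary and sufficient (Theorems 6.3 and 7.2). The lower bound restricts only the learner's memory.
- **No cost for kinks.** The upper bounds allow arbitrary ties and switches. The lower bounds use paths on which one policy is optimal throughout.
- **A pathwise guarantee.** On any sequence of MDPs, in every round, our tracker attains the accuracy of the longest admissible window without being told its length (Theorem 6.2).

## 2 Related Work

**Tracking and dynamic regret.** The closest works are Zhang et al. (2026) and Khodadadian (2026). The latter studies drifting *affine* fixed points, including tabular policy evaluation from a generative model, with an adaptive method that compares trackers in a weighted $L_2$ norm. We treat the nonlinear optimality equation in sup norm. Regret under variation budgets is studied by Cheung et al. (2020), Mao et al. (2021) and Wei and Luo (2021). Higher-order smoothness is studied for bandits by Jia et al. (2023) and Suk (2024). Those works also address exploration, which our sampling model removes.

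**Stationary MDPs with a generative model.** The total-variance argument and the two-state hard instance that we adapt come from Azar et al. (2013). Sidford et al. (2018) combine variance reduction with one-sided estimates. Jin et al. (2024) limit the movement of each iterate in order to reduce variance. We build on both ideas.

**Model-free versus model-based learning.** Defining model-free learning by a memory bound follows Strehl et al. (2006) and Jin et al. (2018). Under other definitions, separations are known with function approximation (Sun et al., 2019) and in linear control (Tu and Recht, 2019). Slow adjustment to changed rewards is a familiar behavioral sign of model-free control (Daw et al., 2005). Our memory lower bound uses an inner-product problem of gap-Hamming type (Indyk and Woodruff, 2003).

**Our approach.** We borrow local polynomial fitting (Tsybakov, 2009), window selection by comparison (Lepski, 1991), multilevel and tree-based variance reduction (Giles, 2008; Asi et al., 2021), and Glaeser's (1963) inequality for nonnegative functions. The central new step is a total-variance bound for differences of iterates along trajectories that run backward through learning time (Lemma 5.4).

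## 3 Preliminaries

There are $S$ states and $A$ actions, and $z=(s,a)$ denotes a pair. We assume $H=1/(1-\gamma)\ge2$. A *path* is a sequence $(P_t,r_t)_{t\in\mathbb Z}$, fixed in advance, with $r_t\in[0,1]$.

In round $t=1,\dots,T$ the learner receives, for every $z$, a next state $s'_t(z)\sim P_t(z)$ and a reward in $[0,1]$ with mean $r_t(z)$. All draws are independent. If $\nu=0$, the reward equals its mean. The learner then outputs $\widehat Q_t$ and a stationary policy $\pi_t$. Its losses in the current MDP are
$$\mathrm{err}_t=\|\widehat Q_t-Q^\star_t\|_\infty,\qquad \mathrm{sub}_t=\|V^\star_t-V_t^{\pi_t}\|_\infty .$$
The dynamic regret of Zhang et al. (2026) is at most $\sum_t\mathrm{sub}_t$.

**Definition 3.1 (Smooth paths).** Let $\nabla x_t=x_{t+1}-x_t$. For $k\ge1$ and $\lambda_r,\lambda_P\in[0,1]$, the class $\mathcal C_k(\lambda_r,\lambda_P)$ consists of the paths with $|\nabla^kr_t(z)|\le\lambda_r$ and $\|\nabla^kP_t(z)\|_1\le\lambda_P$ for all $z$ and all $t\in\mathbb Z$.

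The path is required to continue smoothly outside the observed rounds. The pathwise Theorem 6.2 does not need this.

**Definition 3.2 (Memory).** A learner uses $b$ *bits per pair* if it carries at most $bSA$ bits from one round to the next. It may read the round number and a fixed random seed, and its computation within a round is unrestricted. It is *model-free* if $b$ is polylogarithmic.

**Conventions.** Fix a maximal order $\bar k\ge k$ and a failure probability $\delta$. Put $\iota=\log(2SAHT/\delta)$. Constants $C,c>0$ depend only on $\bar k$, and unnumbered constants may change between occurrences. Unmarked norms are sup norms, and $x^+=\max\{x,0\}$.

For a cost $c(\cdot)\ge0$ on pairs, $J^\pi_t(c)$ denotes the discounted cost-to-go of $\pi$ under $P_t$, and $J^\star_t(c)=\min_\pi J^\pi_t(c)$. Policies in the upper bounds are deterministic. With $c_t=(1-r_t)/H$,
$$V^\pi_t=H\big(1-J^\pi_t(c_t)\big),\qquad Q^\star_t=H\big(1-c_t-\gamma P_tJ^\star_t(c_t)\big).\tag{2}$$

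**Endpoint fits.** The *endpoint fit* of $X_1,\dots,X_m$ is the value at $m$ of their least-squares polynomial of degree less than $\min\{\bar k,m\}$. It can be computed from $\bar k$ running moments. It has the form $\sum_iw_iX_i$, is exact on polynomials of degree less than $\bar k$, and satisfies $|w_i|\le C/m$. For $m<\bar k$ these facts hold because the fit equals $X_m$. For $m\ge\bar k$, the normalized Gram matrices of the monomials on $\{1/m,\dots,1\}$ are invertible and converge to the Hilbert matrix, so their inverses are uniformly bounded.

## 4 Quantifying Trackability

We measure a change of transition law against the variance that the law already has.

**Definition 4.1 (Variance-normalized drift).** For laws $p,q$ on states, let
$$\rho(p,q)=\sup_{0\le f\le1}\frac{|pf-qf|}{\min\{\operatorname{Var}_pf,\operatorname{Var}_qf\}+1/H}.$$
For kernels, take the maximum over pairs.

**Definition 4.2 (Admissible scale).** Let $n\ge H$ be an integer, $\varepsilon_n=\sqrt{H/n}$ and $\kappa=1/128$. Consider the following conditions at scale $n$ on an interval of rounds.

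- **(P1)** Each map $u\mapsto P_u(z)$ is uniformly within $\varepsilon_n/H$, in $\ell_1$, of a vector polynomial of degree less than $\bar k$.
- **(P2)** $\rho(P_u,P_w)\le\kappa|u-w|/n$ for all $u,w$.
- **(R1)** If $\nu=1$, then on every subinterval of at most $2\lceil n/H\rceil$ rounds, each map $u\mapsto r_u(z)$ is uniformly within $\varepsilon_n$ of a polynomial of degree less than $\bar k$.
- **(R2)** $\|r_u-r_w\|\le\kappa|u-w|/n$ for all $u,w$.

The scale $n\le t/8$ is *admissible at $t$* if all four conditions hold on $(t-8n,t]$. It is *weakly admissible* if the first three hold.

The conditions are inherited by smaller scales and by subintervals. None of them involves an action gap.

Our basic tool is a total-variance bound for functions that change along a trajectory. A *chain* starts at a state $s_0$. At step $h$, based on its history, it either stops or chooses a law $p_h$ and draws $s_{h+1}\sim p_h$. Write $\langle X\rangle=\mathbb E\sum_h\gamma^hX_h$, where the sum runs over the steps taken. Then $\langle1\rangle\le H$.

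**Lemma 4.3 (Moving total variance).** Suppose that at step $h$ the chain also chooses a function $F_h$. Assume that all $F_h$ take values in a fixed interval of length $d$, and that $\sum_h\|F_{h+1}-F_h\|\le m$ surely. With $\Delta_h=F_h(s_h)-p_hF_h$,
$$|\langle\Delta\rangle|\le d+m,\qquad \langle\operatorname{Var}_{p_h}F_h\rangle\le d^2+2dm+2d\langle\Delta^+\rangle .$$

**Lemma 4.4 (Horizon-free stability).** If $c\ge0$ and $\rho(P_u,P_w)\le\omega\le1/8$, then every policy satisfies
$$\|J^\pi_w(c)-J^\pi_u(c)\|\le16\,\omega\,\|J^\pi_u(c)\|.$$

Thus $\rho$ controls the relative change of values with no further factor of $H$.

**Lemma 4.5 (Smooth paths have long windows).** On a path in $\mathcal C_k(\lambda_r,\lambda_P)$, an integer $n\ge H$ is weakly admissible at $t$ if $H\varepsilon_n\ge C\iota\,\mathcal E_t$. It is admissible if $H\varepsilon_n\ge C\iota(\mathcal E_t+\mathcal F)$.

## 5 Analyzing a Speed-Limited Bellman Iteration

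### 5.1 The counter iteration

A *run at scale $n$*, where $n\in[H,T]$ is a power of two, lasts $4n$ rounds. In this section we number them $0,\dots,4n-1$. The run receives a cost estimate $\hat c_t$ in each round. It keeps a function $W_t$ on states with values in $\{0,1/n,\dots,1\}$, starting from $W_0=0$.

Define checkpoints and, for $0\le\ell<\log_2(4n)$, differences by
$$\tau_\ell(t)=2^\ell\big(\lfloor(t+1)/2^\ell\rfloor-1\big)^+,\qquad D_{\ell,t}=W_{\tau_\ell(t)}-W_{\tau_{\ell+1}(t)}.$$
We have $\tau_0(t)=t$, and the last checkpoint is $0$. Also, $\tau_\ell$ determines $\tau_{\ell+1}$, and $0\le\tau_\ell-\tau_{\ell+1}\le2^{\ell+1}$. Hence $D_{\ell,t}$ is known before the samples of round $\tau_\ell(t)$ are drawn. Since $W$ will move by at most $1/n$ per round,
$$W_t=\sum_\ell D_{\ell,t},\qquad\|D_{\ell,t}\|\le2^{\ell+1}/n.\tag{3}$$

For each $z$, consider the numbers $D_{\ell,t}(s'_u(z))$ for $\tau_\ell(t)\le u\le t$. Unless $D_{\ell,t}=0$, there are between $2^\ell$ and $2^{\ell+1}$ of them. Let $g_\ell(z)$ be their endpoint fit and $\hat\sigma_\ell(z)^2$ their empirical variance. Set
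$$L_t=\Big[\hat c_t+\gamma\sum_\ell g_\ell-C_1\sum_\ell\Big(\hat\sigma_\ell\sqrt{\iota/2^\ell}+\iota\varepsilon_n/H\Big)\Big]^+$$
and update
$$W_{t+1}(s)=\begin{cases}\min\{1,\,W_t(s)+1/n\}&\text{if }W_t(s)\le\min_aL_t(s,a)\quad\text{(an up step)},\\ W_t(s)-1/n&\text{otherwise}\quad\text{(a down step)}.\end{cases}$$
Because $L_t\ge0$, the counters stay nonnegative and round $0$ is an up step at every state. At each level, only $O(1)$ checkpoints and sets of running moments are in use at a time. A run therefore stores $O(SA\iota)$ numbers.

### 5.2 Total variance along backward chains

The rest of this section concerns an initial segment of a run, and all rounds mentioned lie in that segment.

**Assumption 5.1.** Conditions (P1) and (P2) hold at scale $n$. The inputs $\hat c_u$ depend only on reward observations and on transitions drawn before the run. There are costs $c_u\ge0$ such that
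$$\|c_u-c_w\|\le\frac{\kappa|u-w|}{nH},\qquad\|\hat c_u-c_u\|\le C_0\,\iota\,\varepsilon_n/H .$$

**Lemma 5.2 (One-sided estimates).** Let $C_1$ be large enough. For each $t$ and $z$, outside an event of probability $e^{-10\iota}$, Assumption 5.1 implies
$$0\le c_t(z)+\gamma P_t(z)W_t-L_t(z)\le\beta_t(z):=C\sum_\ell\Big(\sqrt{\iota\,2^{-\ell}\operatorname{Var}_{P_t(z)}D_{\ell,t}}+\iota\varepsilon_n/H\Big).\tag{4}$$

The next three statements are deterministic consequences of Assumption 5.1 and (4).

**Lemma 5.3 (Look-back inequality).** Let $u\le t$ be the last round with an up step at $s$. For every action $a$ and every round $w$, with $z=(s,a)$,
$$W_t(s)\le c_w(z)+\gamma P_w(z)W_t+\frac2n+\frac{\kappa|w-u|}{n}\Big(\operatorname{Var}_{P_w(z)}W_t+\frac2H\Big).$$

The reason is that a falling counter moves at least as fast as its Bellman backup can fall.

A *backward chain* chooses at step $h$ an action $a_h$ and a round $t_h$, with $t_0\ge t_1\ge\cdots$, and uses the law $p_h=P_{t_h}(s_h,a_h)$. Its randomness is auxiliary: the learner's data are held fixed. Write $\langle c\rangle$ and $\langle\beta\rangle$ for the discounted sums of $c_{t_h}(s_h,a_h)$ and $\beta_{t_h}(s_h,a_h)$.

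**Lemma 5.4 (Accumulated estimation error).** There is a constant $C_2\ge2$ such that, with $\theta=C_2\iota^2\varepsilon_n$, every backward chain satisfies
$$\langle\operatorname{Var}_{p_h}W_{t_h}\rangle\le C(1+\langle c\rangle),\qquad\langle\beta\rangle\le\theta(1+\langle c\rangle).$$

A pointwise bound on $\beta$ would lose a factor $\sqrt H$ here.

**Proposition 5.5 (Guarantee for one run).** Let $\eta_n=C_3\iota^2\varepsilon_n$ with $C_3\ge C_2$ large enough, and suppose $\eta_n\le1$. Let $t\ge3n$, and define the *residual cost* $c'_t(s,a)=(L_t(s,a)-W_t(s))^+$.

(a) Every policy satisfies $(1-\eta_n)J^\pi_t(c_t)\le W_t+\eta_n+J^\pi_t(c'_t)$.

(b) Suppose $\|J^\star_u(c_u)\|\le1$ for all $u\le t$, and let $\pi^\star$ be optimal for $(P_t,c_t)$. Then
$$\|W_t-J^\star_t(c_t)\|\le\eta_n,\qquad\|L_t-c_t-\gamma P_tJ^\star_t(c_t)\|\le\eta_n,\qquad\|J^{\pi^\star}_t(c'_t)\|\le\eta_n .$$

Part (b) gives accurate values. Together, the two parts reduce finding a good policy to a constant-factor approximation for the known cost $c'_t$.

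## 6 Parameter-Free Tracking on Drifting Paths

### 6.1 Tracker design

Acting greedily on an accurate $Q$-function can lose a factor $H$. We avoid this loss by applying the counter iteration to its own residual.

Let $n_0$ be the least power of two with $\eta_{n_0}\le1/16$. Put $K=\lceil\log_2H\rceil$ and $\Lambda=4n_0K\le C\iota^5H$.

**Procedure Polish$(c)$.** Set $c^{(0)}=c\ge0$. For $i=0,\dots,K-1$, use the next $4n_0$ rounds for a run at scale $n_0$ with the constant cost $c^{(i)}$. Let $c^{(i+1)}$ be $8$ times its final residual cost. If $\min_ac^{(K)}(s,a)\le1$ at every state, return the policy that attains these minima. Otherwise fail.

**Lemma 6.1 (Polishing).** Suppose Polish$(c)$ runs inside an interval $I$ of $8n$ rounds on which (P1) and (P2) hold at a scale $n\ge n_0$, and suppose its runs satisfy (4).

(a) If $\|J^\star_u(c)\|\le1/2$ for some $u\in I$, it returns a policy.

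(b) Any policy it returns satisfies $\|J^\pi_u(c)\|\le10$ for all $u\in I$.

Let $\mathcal N$ be the set of powers of two in $[2\Lambda,T]$. The **streaming tracker** has four components.

1. **Rewards.** For $n\in\mathcal N$, let $m=\lceil n/H\rceil$. In round $t\ge n$, let $\hat r_t$ be the endpoint fit of the rewards from rounds $m(\lfloor t/m\rfloor-1)+1,\dots,t$. If $\nu=0$, use the observed reward instead. Put $\hat c^{(n)}_t=(1-\hat r_t)/H$.
2. **Runs.** At every positive multiple of $n$, start a run at scale $n$ with inputs $\hat c^{(n)}$. The scale is *active* once $t\ge4n$. Its run with age in $[3n,4n)$ supplies $L^{(n)}_t$ and $c'^{(n)}_t$.
3. **Values.** Take the largest active $n$ such that $\|L^{(n)}_t-L^{(n')}_t\|\le2\eta_{n'}$ for all $n'\le n$ in $\mathcal N$. Output $H(1-L^{(n)}_t)$, clipped to $[0,H]$.
4. **Policies.** After every round $t$ divisible by $\Lambda$, start Polish$(c^{[n]})$ for each active $n$, where
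$$c^{[n]}=\frac1{2|\mathcal N|}\sum_{n'\in\mathcal N,\ n'\le n}\frac{c'^{(n')}_t}{\eta_{n'}}.$$
When these calls end, adopt the policy of the largest $n$ that did not fail.

All runs share the same samples. When a rule yields nothing, output $\widehat Q_t=0$ or an arbitrary policy.

The **replay tracker** stores its samples. In round $t$ it reruns the streaming tracker on the stored transitions, giving every run of step 2 at scale $n$ the constant input $\hat c^{(n)}_t$.

### 6.2 Tracking and dynamic regret guarantees

**Theorem 6.2 (Pathwise guarantee).** On any path, with probability at least $1-\delta$, the streaming tracker satisfies
$$\mathrm{err}_t+\mathrm{sub}_t\le C\iota^3H^{3/2}/\sqrt n$$
for every $t\le T$ and every $n$ admissible at $t$. It uses $O(\iota^3)$ bits per pair. The replay tracker satisfies the same error bound for every weakly admissible $n$.

**Theorem 6.3 (Rates on smooth paths).** On any path in $\mathcal C_k(\lambda_r,\lambda_P)$ with $k\le\bar k$, with probability at least $1-\delta$, for all $t\le T$,
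$$\mathrm{err}_t+\mathrm{sub}_t\le\begin{cases}C\iota^4\,\mathcal E_t&\text{for the replay tracker},\\ C\iota^4(\mathcal E_t+\mathcal F)&\text{for the streaming tracker}.\end{cases}$$

Summing over rounds bounds the dynamic regret. For example, take a curve of MDPs indexed by $\tau\in\mathbb R$, with second derivatives bounded by $\Gamma_r$ and $\Gamma_P$, and visit it at $\tau=t/T$. The streaming tracker has dynamic regret
$$\widetilde O\Big(H^{3/2}\big(1+\Gamma_r^{1/4}\big)\sqrt T+\big(\nu H\Gamma_r^{1/5}+H^{8/5}\Gamma_P^{1/5}\big)T^{3/5}\Big),$$
however many kinks the curve has.

## 7 Matching Lower Bounds

In this section $S,A\ge2$, and the learner may know $k$, $\lambda_r$ and $\lambda_P$. Its output policy may be randomized. Each theorem holds for either choice $\mathrm{loss}_t\in\{\mathrm{err}_t,\mathrm{sub}_t\}$.

**Theorem 7.1 (All learners).** For every learner and every $t$, there is an instance with path in $\mathcal C_k(\lambda_r,\lambda_P)$ on which $\mathbb E\,\mathrm{loss}_t\ge c\,\mathcal E_t$.

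The last term of $\mathcal E_t$ comes from a transition probability that dips quadratically to order $1/H$. The value is most sensitive at the bottom of the dip, while most recent samples were drawn when the variance was larger. This term is redundant for $k\le2$. For $k\ge3$ it changes the rate when $H^{-k(2k-1)/2}\ll\lambda_P\ll H^{-(k+1)}$.

**Theorem 7.2 (Bounded memory).** Let $\lambda_r>0$, $R=1+b+\lambda_r^{-1/k}/H$ and $S\ge CR$. For every learner with $b$ bits per pair and every $t$, there is a path in $\mathcal C_k(\lambda_r,0)$, with exactly observed rewards, on which
$$\mathbb E\,\mathrm{loss}_t\ge cH/\sqrt R .$$

For polylogarithmic $b$, the right side is $\widetilde\Omega(\mathcal F)$. Taking $\delta=1/T$ in Theorem 6.3 now gives the main result.

**Corollary 7.3 (Minimax tracking error).** For either loss, the minimax risk in round $t$ over $\mathcal C_k(\lambda_r,\lambda_P)$ is $\widetilde\Theta(\mathcal E_t)$. For learners with a polylogarithmic number $b\ge C\iota^3$ of bits per pair, it is $\widetilde\Theta(\mathcal E_t+\mathcal F)$, provided that $\lambda_r=0$ or $S\ge CR$.

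With fixed dynamics and exact rewards, the unrestricted error tends to zero, while the model-free error stays at order $\mathcal F$. With fixed dynamics, noisy rewards, $k=1$ and $\lambda_r=1/H$, the steady-state errors are $\widetilde\Theta(H^{2/3})$ and $\widetilde\Theta(H)$ respectively.

## 8 Conclusion

Tracking error is set by how long the model stays close to a polynomial and by the variance-normalized speed of its transitions. Model-free learners pay in addition for the speed of the rewards. Action switches do not affect either rate. These results assume synchronous samples and a path fixed in advance, and the lower bounds concern individual rounds. Tracking from a single trajectory, and the exact trade-off at intermediate memory sizes, are not settled here.

## Appendix A: Proofs

We repeatedly use $1/n\le\varepsilon_n/H=1/\sqrt{nH}$, which holds because $n\ge H$.

### A.1 Proof of Lemma 4.3

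Shift the functions into $[0,d]$. If the chain stops, repeat its last function at the final state. Put $x_h=F_h(s_h)$. Then
$$-\langle\Delta\rangle=\mathbb E\sum_h\gamma^h\big(F_h(s_{h+1})-x_h\big),$$
which differs from $\mathbb E\sum_h\gamma^h(x_{h+1}-x_h)$ by at most $m$. By summation by parts, the last sum, when nonempty, is a convex combination of $x_1,x_2,\dots$ minus $x_0$. Its absolute value is at most $d$. This proves the first claim.

For the second claim,
$$\operatorname{Var}_{p_h}F_h=\big(p_hF_h^2-x_h^2\big)+\big(x_h^2-(p_hF_h)^2\big)\le\big(p_hF_h^2-x_h^2\big)+2d\Delta_h^+.$$
Apply the first claim to the functions $F_h^2$, which have range $d^2$ and total movement at most $2dm$. ∎

### A.2 Proof of Lemma 4.4

Let $F=J^\pi_u(c)$ and $F'=J^\pi_w(c)$. If $F=0$, the cost vanishes under $\pi$ and $F'=0$. Otherwise normalize $\|F\|=1$.

Run the chain of $\pi$ under $P_w$ from any state $s_0$, and put $x=\langle\operatorname{Var}_{p_h}F\rangle+1$. The two Bellman equations give
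$$|F'(s_0)-F(s_0)|=\gamma\,|\langle(P_w-P_u)F\rangle|\le\omega x.$$
Moreover,
$$\Delta=c+\gamma P_uF-P_wF\le c+\omega(\operatorname{Var}_{p_h}F+1/H),$$
so $\langle\Delta^+\rangle\le\|F'\|+\omega x$. Lemma 4.3 with $d=1$ and $m=0$ yields $x\le2+2\|F'\|+2\omega x$. Hence $x\le4+4\|F'\|$.

It follows that $\|F'-F\|\le\omega(8+4\|F'-F\|)$. Since $\omega\le1/8$, the claim follows. ∎

### A.3 Proof of Lemma 4.5

Since $\varepsilon_n\le1$, the hypothesis makes $\varepsilon_n$ at least $C\iota$ times each relevant summand in (1). In particular, $8n\le t$.

*Two facts on differences.* Let $x_u$ be a sequence in a normed space with $\|x_u\|\le1$ and $\|\nabla^kx_u\|\le\lambda\le1$. On $N$ consecutive rounds, subtract the polynomial of degree less than $k$ that interpolates the first $k$ terms. Repeated summation shows that the remainder has $j$-th differences at most $\lambda N^{k-j}$. The case $j=0$ says that $x$ is within $\lambda N^k$ of a polynomial.

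Now take $N=\lceil\lambda^{-1/k}\rceil+k$. The polynomial is bounded by $C$ on these rounds. By the Gram bound of Section 3, its coefficients in the rescaled variable $u/N$ are bounded by $C$. This gives the Landau–Kolmogorov inequality
$$\|\nabla^jx_u\|\le C\lambda^{j/k}\qquad(1\le j\le k).\tag{5}$$
The case $\lambda=0$ follows by letting $\lambda\downarrow0$.

*Conditions (P1), (R1) and (R2).*

- (P1) follows from $\lambda_P(8n)^k\le\varepsilon_n/H$, which is equivalent to $8^kH^{k+1}\lambda_P\le\varepsilon_n^{2k+1}$.
- (R1) follows from $\lambda_r(4n/H)^k\le\varepsilon_n$, which is equivalent to $4^k\lambda_r\le\varepsilon_n^{2k+1}$.
- (R2) follows from (5) when $CH\lambda_r^{1/k}\le\varepsilon_n^2$. This is the only use of $\mathcal F$.

*Condition (P2) for $k=1$.* We have $\rho(P_u,P_w)\le H\lambda_P|u-w|$, and $nH\lambda_P=H^2\lambda_P/\varepsilon_n^2\le\kappa$.

*Condition (P2) for $k\ge2$.* We may assume $\lambda_P>0$, since otherwise $P_u$ is constant by (5). Fix a pair and omit it from the notation. By (5), $\|\nabla^2P_u\|_1\le\lambda_2:=C\lambda_P^{2/k}$.

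For a set $E$ of states, let $x_u=P_u(E)$, and suppose $x_u-x_{u+1}=d>0$. With $j=\lfloor d/\lambda_2\rfloor+1$,
$$0\le x_{u+j}\le x_u-jd+\lambda_2\,j(j-1)/2\le x_u-d^2/(2\lambda_2).$$
If $x$ increases instead, reverse time. In both cases $(x_{u+1}-x_u)^2\le2\lambda_2\mu(E)$, where $\mu=P_u+P_{u+1}$.

Let $y=(P_{u+1}-P_u)/\mu\in[-1,1]$ on the support of $\mu$. Taking $E=\{y>v\}$ and $E=\{y<-v\}$ gives $\mu(|y|>v)\le4\lambda_2/v^2$. Let $\mathsf h(p,q)=\|\sqrt p-\sqrt q\|_2$ and $v_0=\kappa/(4n\sqrt H)$. Then
$$\mathsf h(P_u,P_{u+1})^2\le\int y^2\,d\mu\le2v_0^2+8\lambda_2\log(1/v_0)\le\frac{\kappa^2}{4n^2H}.$$
The last step uses $\log(1/v_0)=O(\iota)$ and $H^2/n^2=\varepsilon_n^4\ge(C\iota)^4H^3\lambda_P^{2/k}$. By the triangle inequality,
$$\sqrt H\,\mathsf h(P_u,P_w)\le\kappa|u-w|/(2n)\le1$$
on the window.

Finally, write $p-q=2\sqrt p(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2$ and center $f$ at $pf$. Cauchy–Schwarz gives $|pf-qf|\le2\mathsf h\sqrt{\operatorname{Var}_pf}+\mathsf h^2$ for $0\le f\le1$. The same holds with $p$ and $q$ exchanged. Hence $\rho\le\sqrt H\mathsf h+H\mathsf h^2$, and (P2) follows. ∎

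### A.4 Proof of Lemma 5.2

Fix a level with $\tau_\ell(t)>0$; at the other levels $D_{\ell,t}=0$. Condition on all reward observations and on the transitions before round $\tau_\ell(t)$. Then $D=D_{\ell,t}$ is fixed, and the $m\in[2^\ell,2^{\ell+1})$ variables $X_u=D(s'_u(z))$ are independent.

Let $\mu$ and $\sigma^2$ be the mean and variance of $D$ under $P_t(z)$. By (3), the range of $D$ is at most $d=2^{\ell+2}/n$. Apply (P2) to $(D-\min D)/d$ and to $(D-\mu)^2/d^2$. Both have variance at most $\sigma^2/d^2$ under $P_t(z)$. Since $4\kappa\le1/4$ and $\sigma\le d$,
$$|\mathbb EX_u-\mu|\le\tfrac14(\sigma+d/H),\qquad|\mathbb E(X_u-\mu)^2-\sigma^2|\le\tfrac14(\sigma^2+d^2/H).\tag{6}$$

Let $\bar X$ be the sample mean and $Y=m^{-1}\sum_u(X_u-\mu)^2$. Each of the concentration bounds below fails with probability at most $e^{-20\iota}$ when $C$ is large. Hoeffding's and Bernstein's inequalities give
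$$|\bar X-\mathbb E\bar X|+|\sqrt Y-\sqrt{\mathbb EY}|\le Cd\sqrt{\iota/m}.$$
Since $\sqrt Y-|\bar X-\mu|\le\hat\sigma_\ell\le\sqrt Y$, (6) implies
$$\sigma/2-e\le\hat\sigma_\ell\le2\sigma+e,\qquad e=Cd\big(\sqrt{\iota/m}+H^{-1/2}\big).$$

For the endpoint fit, use Bernstein's inequality for the fluctuation and (P1) for the bias:
$$|g_\ell-\mu|\le C\big(\sigma+d/\sqrt H\big)\sqrt{\iota/m}+Cd\iota/m+Cd\varepsilon_n/H.$$

We have $d\le8$, $d/m\le4/n$ and $d/\sqrt m\le8/\sqrt n$. Hence $e\sqrt{\iota/m}$, and every term containing $d$ in the last display, is $O(\iota\varepsilon_n/H)$.

Sum over the $O(\iota)$ levels, using (3) and the bound on $\hat c_t-c_t$. For large $C_1$, the amount subtracted in $L_t$ exceeds the total estimation error, and the two together are at most $\beta_t$. Taking the positive part preserves (4), because $c_t+\gamma P_tW_t\ge0$. ∎

### A.5 Proof of Lemma 5.3

The up step at $u$ and (4) give
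$$W_u(s)\le c_u(z)+\gamma P_u(z)W_u\le c_u(z)+\gamma P_u(z)W_t+(t-u)/n.$$
All later steps at $s$ are down steps, so $W_t(s)\le W_u(s)-(t-u-2)/n$. Therefore
$$W_t(s)\le c_u(z)+\gamma P_u(z)W_t+2/n.$$
Replace $(c_u,P_u)$ by $(c_w,P_w)$, using Assumption 5.1 and the definition of $\rho$. ∎

### A.6 Proof of Lemma 5.4

*Checkpoints.* Fix $\ell$ and let $F_h=W_{\tau_\ell(t_h)}$, with drift $\Delta^{(\ell)}_h=F_h(s_h)-p_hF_h$. The rounds $\tau_\ell(t_h)$ are nonincreasing in $h$. The total movement of $F_h$ is therefore at most $4n\cdot(1/n)=4$.

Put $x=\langle\operatorname{Var}_{p_h}F_h\rangle$. Lemma 5.3 with $w=t_h$, and Lemma 4.3, give respectively
$$\langle(\Delta^{(\ell)})^+\rangle\le\langle c\rangle+3+x/4,\qquad x\le9+2\langle(\Delta^{(\ell)})^+\rangle.$$
Both quantities are therefore $O(1+\langle c\rangle)$. The case $\ell=0$ is the first claim.

Lemma 4.3 also gives $|\langle\Delta^{(\ell)}\rangle|\le5$. Using $|\Delta|=2\Delta^+-\Delta$, we obtain
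$$\langle|\Delta^{(\ell)}|\rangle\le C(1+\langle c\rangle).\tag{7}$$

*Differences.* The functions $D_{\ell,t_h}$ lie in an interval of length $d=2^{\ell+2}/n\le8$. Their total movement is at most $8$, and their drift is $\Delta^{(\ell)}-\Delta^{(\ell+1)}$. Lemma 4.3 and (7) yield
$$\langle\operatorname{Var}_{p_h}D_{\ell,t_h}\rangle\le C\,\frac{2^\ell}{n}\,(1+\langle c\rangle).$$
By Cauchy–Schwarz and $\langle1\rangle\le H$,
$$\Big\langle\sqrt{2^{-\ell}\operatorname{Var}_{p_h}D_{\ell,t_h}}\Big\rangle\le C\varepsilon_n\sqrt{1+\langle c\rangle}.$$
Summing over the $O(\iota)$ levels in (4) proves the second claim. ∎

### A.7 Proof of Proposition 5.5

Note that $2H/n\le\theta\le\eta_n\le1$. Let
$$G(s,a)=c_t(s,a)+\gamma P_t(s,a)W_t-W_t(s).$$
A stationary policy $\pi$ with $t_h\equiv t$ defines a backward chain. Along it, $\langle c\rangle=J^\pi_t(c_t)(s_0)$ and $\langle G\rangle=J^\pi_t(c_t)(s_0)-W_t(s_0)$.

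**Part (a).** By (4), $c'_t\ge G-\beta_t$. Sum along the chain of $\pi$ and apply Lemma 5.4.

**Part (b).** Write $J_u=J^\star_u(c_u)$. In one round, the change of cost moves any policy's value by at most $\kappa/n$. Applying Lemma 4.4 to the optimal policies of rounds $u$ and $u+1$ therefore gives
$$\|J_{u+1}-J_u\|\le17\kappa/n\le1/(2n).\tag{8}$$

*Upper bound on $W$.* We show by induction that $W_u\le J_u+2H/n$. This holds at $u=0$. A down step preserves it by (8). After an up step at $s$, (4) gives
$$W_{u+1}(s)\le\min_a(c_u+\gamma P_uW_u)(s,a)+\frac1n\le J_u(s)+\frac{2\gamma H+1}{n}\le J_{u+1}(s)+\frac{2H}n.$$

*Lower bound on $W$.* Let $Y_u=(1-\theta)J_u-(1-u/(2n))^+$. Then $Y_0\le0$, $Y_u\le1$, and $Y$ moves by at most $1/n$ per round. For every action,
$$Y_u(s)\le(1-\theta)c_u(s,a)+\gamma P_u(s,a)Y_u.$$

Put $e_u=Y_u-W_u$. An up step at $s$ cannot increase $e^+(s)$, because it either raises the counter by $1/n$ or leaves it at $1$. So if $e_w(s)>0$, there is a last down step $u<w$ at $s$, and
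$$e_w(s)\le e_{u+1}(s)\le e_u(s)+2/n.$$
At that step some action $a$ has $W_u(s)>L_u(s,a)$. By (4),
$$e_w(s)\le2/n+\beta_u(s,a)-\theta c_u(s,a)+\gamma P_u(s,a)e_u^+.$$

Iterate this inequality, stopping whenever the error is nonpositive. The rounds strictly decrease, so this defines a finite backward chain. Lemma 5.4 gives
$$e_w(s)\le2H/n+\langle\beta\rangle-\theta\langle c\rangle\le2\theta.$$
Together with the upper bound,
$$J_w-3\theta\le W_w\le J_w+\theta\qquad(2n\le w\le t).\tag{9}$$
This proves the first inequality of (b). The second follows from (4) and (9), since (3) gives $\|\beta_t\|\le C\iota^2/\sqrt n$.

*The residual cost.* Fix $s$, and let $u\le t$ be its last up step. Suppose $u<t$. The counter falls by $(t-u-1)/n\le1$ between rounds $u+1$ and $t$, so $u+1\ge2n$. By (8) and (9),
$$(t-u-1)/n\le4\theta+(t-u-1)/(2n).$$
Thus $(t-u)/n\le9\theta$, which also holds when $u=t$. Lemma 5.3 with $w=t$ now gives
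$$c'_t\le G^+\le G+2/n+9\kappa\theta\big(\operatorname{Var}_{P_t}W_t+2/H\big).$$
Sum along the chain of $\pi^\star$. There $\langle G\rangle\le3\theta$ by (9), and $\langle\operatorname{Var}_{p_h}W_t\rangle\le C$ by Lemma 5.4. Hence $J_t^{\pi^\star}(c'_t)\le C\theta\le\eta_n$. ∎

### A.8 Proof of Lemma 6.1

On $I$ we have $\rho(P_u,P_w)\le8\kappa=1/16$. By Lemma 4.4, for any fixed nonnegative cost, $\|J^\pi_u\|$ varies by at most a factor $2$ over $u\in I$. The same then holds for $\|J^\star_u\|$.

**Part (a).** Initially $\|J^\star_u(c^{(0)})\|\le1$ throughout $I$. Suppose this holds for $c^{(i)}$. By Proposition 5.5(b), the final residual cost has optimal value at most $1/16$ in the last round of the run. Its optimal value is then at most $1/8$ throughout $I$, so the property passes to $c^{(i+1)}$. In the end, $\min_ac^{(K)}(s,a)\le J^\star_u(c^{(K)})(s)\le1$.

**Part (b).** Let $t_i$ be the last round of run $i$, and set $t_K=t_{K-1}$. Put $x_i=\|J^\pi_{t_i}(c^{(i)})\|$. The final test gives $x_K\le H$. Proposition 5.5(a) needs no bound on optimal values, and it gives
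$$\tfrac{15}{16}x_i\le\tfrac{17}{16}+\tfrac28x_{i+1}.$$
Thus $x_i\le2+x_{i+1}/2$, and so $x_0\le4+2^{-K}H\le5$. Changing the round costs at most a factor $2$. ∎

### A.9 Proof of Theorem 6.2

*The good event.* Under (R1), Hoeffding's inequality and the properties of endpoint fits give $|\hat r_u(z)-r_u(z)|\le C\sqrt\iota\,\varepsilon_n$ with failure probability at most $e^{-10\iota}$. This fixes $C_0$. At most $5|\mathcal N|$ runs are in progress in any round. Take a union bound over scales, runs, rounds, pairs and, for replay, reruns. With probability at least $1-\delta$, the reward bound and (4) hold wherever their hypotheses do. We work on this event.

Let $n$ be admissible at $t$, and round it down to a power of two. If the result is below $2\Lambda$, the claimed bound exceeds $2H$ and is trivial. So assume $n\in\mathcal N$.

The current policy comes from the calls started after round $t'=\Lambda(\lfloor t/\Lambda\rfloor-1)>t-n$. Consider the runs that supply outputs at $t$ or $t'$ at scales $n'\le n$. These runs and their reward windows, up to those rounds, lie in $(t-8n,t]$. They satisfy Assumption 5.1 with $c_u=(1-r_u)/H$, and all policy values for this cost are at most $1$. Both parts of Proposition 5.5 therefore apply.

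*Values.* For every $n'\le n$, the function $L_t^{(n')}$ is within $\eta_{n'}$ of $c_t+\gamma P_tJ^\star_t(c_t)$. Hence $n$ passes the comparison test, and the selected scale is at least $n$. The selected estimate is within $2\eta_n$ of $L^{(n)}_t$. By (2), $\mathrm{err}_t\le3H\eta_n$.

*Policies.* Let $\pi^\star$ be optimal in round $t'$. Proposition 5.5(b) gives $J^{\pi^\star}_{t'}(c^{[n]})\le1/2$, so the call for $n$ succeeds by Lemma 6.1(a). The adopted policy $\pi$ thus comes from some $\hat n\ge n$.

All calls run inside the admissible window, so Lemma 6.1(b) gives $J^\pi_{t'}(c^{[\hat n]})\le10$. The summands of $c^{[\hat n]}$ are nonnegative. Hence $J^\pi_{t'}(c'^{(n)}_{t'})\le20|\mathcal N|\eta_n$. By Proposition 5.5,
$$J^\pi_{t'}(c_{t'})-J^\star_{t'}(c_{t'})\le(3+20|\mathcal N|)\eta_n\le C\iota^3\varepsilon_n.$$
As in (8), each of the two values moves by at most $17\kappa/n$ per round. Passing from $t'$ to $t$ therefore adds at most $\Lambda/n\le\sqrt{\Lambda/n}\le C\iota^{5/2}\varepsilon_n$. Multiplying by $H$ bounds $\mathrm{sub}_t$.

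*Replay.* In the rerun for round $t$, take $c_u\equiv(1-r_t)/H$. This cost does not move, so (R2) is not needed. The inputs depend only on reward observations, as Assumption 5.1 permits. The argument above then applies unchanged.

*Memory.* There are $O(\iota)$ runs in progress, each storing $O(SA\iota)$ numbers. After multiplication by $n$ or $n^2$, counters and their moments are integers of size polynomial in $T$. Round the observed rewards and the stored polishing costs to multiples of $1/T$. The rounding errors fit within Assumption 5.1 after enlarging $C_0$. Polishing costs are polynomially bounded, because $L_t\le\hat c_t^++O(\iota)$ and $8^K\le8H^3$. Each stored number thus needs $O(\iota)$ bits. ∎

### A.10 Proof of Theorem 6.3

Take the largest integer $n\ge H$ that satisfies the relevant inequality of Lemma 4.5. By maximality, that inequality is tight up to a factor $\sqrt2$, and Theorem 6.2 gives the claim. If there is no such $n$, the claimed bound exceeds $2H$. ∎

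### A.11 Proof of Theorem 7.1

Fix a smooth function $\phi:\mathbb R\to[0,1]$ supported on $[-1,1]$ with $\phi(0)=1$. The $k$-th differences of $u\mapsto\phi((u-t)/n)$ are at most $Cn^{-k}$.

We use the two-point method. Suppose two instances induce data laws with KL divergence at most $1/2$, and the two losses of every output sum to at least $D$. By Pinsker's inequality, one of the instances has expected loss at least $D/4$. It suffices to treat each nonzero summand of $\mathcal E_t$ separately. Additional states are absorbing with zero reward, and additional actions copy action 2.

*Transitions.* One state has reward $1$ under both actions. A second state is absorbing with reward $0$. In round $u$, action 2 leads from the first state to the second with probability $q_u$. Action 1 does so with probability $q_u\pm\alpha_u$, where the sign distinguishes the two instances. Otherwise the state is unchanged. We will have $q_t=1/(4H)$ and $0\le2\alpha_u\le q_u\le1/2$.

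With exit probability $p$, the first state has value $(1/H+\gamma p)^{-1}$. For $p\le1/H$, the derivative of this function has magnitude at least $H^2/8$. The optimal values of the two instances therefore differ by at least $H^2\alpha_t/8$. A policy that plays action 1 with probability $x$ loses at least $xH^2\alpha_t/8$ in one instance and $(1-x)H^2\alpha_t/8$ in the other.

Thus $D=H^2\alpha_t/8$ works for both losses. The KL divergence is at most $C\sum_{u=1}^t\alpha_u^2/q_u$. We make three choices, each with sufficiently small constants.

1. Let $q_u\equiv1/(4H)$ and $\alpha_u\equiv c/\sqrt{H\max\{t,H\}}$. The path is constant, and $D\ge cH\min\{1,\sqrt{H/t}\}$.

2. Let $q_u\equiv1/(4H)$, $n=\max\{H,(H\lambda_P^2)^{-1/(2k+1)}\}$ and $\alpha_u=c\,\phi((u-t)/n)/\sqrt{nH}$. The path is in the class because $n^{-k}/\sqrt{nH}\le\lambda_P$. This gives $D\ge cH\min\{1,(H^{k+1}\lambda_P)^{1/(2k+1)}\}$.

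3. Let $n=\lambda_P^{-1/k}$ and $\psi(y)=y^2/(1+y^2)$, and put
$$q_u=\frac1{4H}+c'\psi\Big(\frac{u-t}n\Big),\qquad\alpha_u=\alpha\,\phi\Big(\frac{u-t}n\Big).$$
The derivatives of $\psi$ are bounded, so the path is in the class for small $c'$ and $\alpha$. The divergence is at most
$$C\alpha^2\sum_{0\le j\le n}\frac1{1/H+j^2/n^2}\le C\alpha^2\big(H+n\sqrt H\big).$$
Take $\alpha=c\min\{1/H,(n\sqrt H)^{-1/2}\}$. Then $D\ge cH\min\{1,H^{3/4}\lambda_P^{1/(2k)}\}$.

*Rewards, when $\nu=1$.* Use one absorbing state. Its two actions have Bernoulli rewards with means $1/2\pm\alpha\phi((u-t)/n)$ and $1/2$. Take $n=\lambda_r^{-2/(2k+1)}$ and $\alpha=c/\sqrt n$. The path is in the class, and the divergence is at most $Cn\alpha^2$. Here $D=H\alpha=cH\lambda_r^{1/(2k+1)}$. ∎

### A.12 Proof of Theorem 7.2

Put $n=\lambda_r^{-1/k}$ and $N=\lceil24(4b+\lceil n\rceil/H)\rceil$. Then $N=O(R)$, and the hypothesis on $S$ gives $S\ge4N$. We construct a random instance. Averaging over it then yields a fixed hard instance.

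*Dynamics.* There are $2N$ absorbing states $(v,\pm1)$, for $v\in[N]$. At every other state, each action stays put with probability $\gamma$ and jumps with probability $1/H$. Action 1 jumps to a uniform absorbing state.

Each of the remaining $M=(S-2N)(A-1)\ge SA/4$ pairs $z$ has an independent uniform sign vector $\sigma_z\in\{\pm1\}^N$. It jumps to $(v,\sigma_{z,v})$ with $v$ uniform. The dynamics never change.

*Rewards.* Independently of the signs, draw a uniform vector $\xi\in\{\pm1\}^N$ and a uniform pair $Z=(s^*,a^*)$ among the $M$ pairs. Let $\alpha_u=c\,\phi((u-t)/n)$, with $\phi$ as in A.11.

In round $u$, the states $(v,\xi_v)$ and the pair $Z$ have reward $\alpha_u$. For the policy loss only, the pair $(s^*,1)$ also has reward $\alpha_u$. All other rewards are zero. The path lies in $\mathcal C_k(\lambda_r,0)$, and every reward is zero up to round $t-\lceil n\rceil$.

*Reduction to guessing a sign.* Let $X=\sum_v\sigma_{Z,v}\xi_v$. In round $t$, always playing $a$ at $s^*$ has value
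$$\frac{r_t(s^*,a)+\gamma\alpha_tq_a}{1-\gamma^2},$$
where $q_a$ is the probability that a jump lands in a rewarded state. We have $q_1=1/2$ and $q_{a^*}=1/2+X/(2N)$. The value of a randomized policy is the corresponding average. An unrewarded action is never better than a rewarded one.

For the policy loss, put $g=2\pi_t(a^*\mid s^*)-1$. For the value loss, $Q^\star_t(Z)$ is an affine function of $X$ with slope of order $H/N$. Invert this function at $\widehat Q_t(Z)$, and let $g$ be the sign of the result. In both cases $|g|\le1$ and
$$\mathrm{loss}_t\ge\frac{cH}{N}\big(|X|-gX\big).\tag{10}$$

*Information.* Let $Y$ consist of the seed, the memory after round $\max\{0,t-\lceil n\rceil\}$, and all later transition samples up to round $t$. Then $(\sigma,Y)$ is independent of $(Z,\xi)$, and $g$ is a function of $(Y,Z,\xi)$.

The transition samples are independent given $\sigma$. A sample from one of the $M$ pairs reveals one sign with probability $1/H$, and otherwise reveals nothing. The memory adds at most $bSA\le4bM$ bits. Since the signs are independent, in nats,
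$$\sum_{z,v}I(\sigma_{z,v};Y)\le I(\sigma;Y)\le M\big(4b+\lceil n\rceil/H\big)\le MN/24.$$

Let $m_{z,v}=\mathbb E[\sigma_{z,v}\mid Y]$. Pinsker's inequality gives $\mathbb E\,m_{z,v}^2\le2I(\sigma_{z,v};Y)$. Also, $\mathbb E[X\mid Y,Z,\xi]=\sum_vm_{Z,v}\xi_v$. Averaging over $\xi$ and $Z$,
$$(\mathbb E\,gX)^2\le\mathbb E\Big(\sum_vm_{Z,v}\xi_v\Big)^2=\frac1M\sum_{z,v}\mathbb E\,m_{z,v}^2\le\frac N{12}.$$

On the other hand, $\mathbb EX^2=N$ and $\mathbb EX^4\le3N^2$, so Hölder's inequality gives $\mathbb E|X|\ge\sqrt{N/3}$. Hence $\mathbb E(|X|-gX)\ge\sqrt{N/12}$. By (10),
$$\mathbb E\,\mathrm{loss}_t\ge cH/\sqrt N\ge c'H/\sqrt R.\qquad∎$$
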